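# Coding for Sensing over Gaussian MACs: The Capacity-Distortion Region for Weak Echoes and a One-Block Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian multiple-access channel (MAC) is studied in which $K$ transmitters send data and estimate a Gaussian state, under quadratic distortion, from reflections of their own and each other's waveforms. They cooperate over noiseless broadcast links whose rates are finite, and positive for every transmitter that receives an echo. The state is constant over blocks of $T$ samples, and $T\to\infty$ with the echo energy per block fixed. For estimates that are due one block after the echo, the limiting capacity-distortion region is determined exactly, for every $K$. For two transmitters it is single-letter. In general it is an optimization over covariance matrices of unbounded size, and these cannot be taken to commute. In some networks the optimal distortions are arbitrarily close to zero, while commuting matrices at the same data rates leave the average distortion arbitrarily close to the state variance. Without the deadline, for positive link rates and a channel matrix of full column rank, a single-letter region is optimal up to an explicit gap that vanishes as the receiver's signal-to-noise ratio grows.

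## I. Introduction

In integrated sensing and communication, the waveform that carries data also illuminates the environment. The tradeoff between data rate and sensing distortion is known for memoryless point-to-point and degraded broadcast channels [1], [2]. There the terminal that receives the echo also knows the waveform that caused it.

On a MAC, one transmitter may hold an echo while another holds the waveform needed to interpret it. Kobayashi et al. [3] let the transmitters decode parts of each other's messages. Ahmadipour, Wigger and Kobayashi [4] introduced *coding for sensing*, in which they also exchange descriptions of their echoes. Larger inner bounds and a tighter outer bound followed [5], [6], but they do not meet in general. For a single transmitter, monostatic and bistatic tradeoffs are studied in [7], [8], and particular multistatic schemes in [9]. These works leave open how cooperating transmitters should divide a limited link between data and echoes, and which waveforms they should use.

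We answer both questions for a Gaussian network with orthogonal links, in the radar regime where an echo is weak in every sample and becomes useful only after long coherent integration. Theorem 1 gives the limiting capacity-distortion region when each estimate is due one block after its echo. We know of no earlier tight converse for cooperating transmitters that sense with each other's undecodable waveforms.

The two ingredients of [4], shared data and echo descriptions, suffice in this setting when they are applied in suitable subspaces. For two transmitters, scalar power and rate allocations are enough (Corollary 1). For many transmitters and receive antennas, scalar allocations can lose almost the entire sensing gain (Theorem 2). Theorem 3 removes the deadline for receivers of full column rank, at the price of a gap that vanishes at high signal-to-noise ratio.

The data part of our scheme builds on conferencing encoders [10], [11]. Estimation of a correlation from compressed i.i.d. samples goes back to Zhang and Berger [12]. Hadar et al. [13] proved an interactive converse for that problem, and Ordentlich and Polyanskiy [14] determined the optimal quantization of i.i.d. Gaussian inner products. Here one factor of each inner product is an arbitrary adaptive codeword, and the echoes themselves couple the terminals. We remove the coupling by a splitting of the noise in the spirit of Wyner's common information [15]. Theorem 2 transfers the Khot–Vishnoi construction [16], and its analysis as a Bell inequality by Buhrman et al. [17], to a classical Gaussian network.

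*Notations:* Logarithms are to base 2, and $x^+=\max\{x,0\}$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\otimes$ for the Kronecker product. Functions of symmetric matrices act on their eigenvalues. Transmitter and receiver are abbreviated Tx and Rx.

## II. System Model

Time is divided into blocks of $T$ samples. The states $S_b\sim\mathcal N(0,I_p)$ are i.i.d. over the blocks. In block $b$, Tx $k\in\{1,\dots,K\}$ sends a waveform $X_{k,b}\in\mathbb R^T$ and a packet of $\lfloor TC_k\rfloor$ bits. The Rx, which may have several antennas, observes

$$Y_b=\sum_j g_j\otimes X_{j,b}+N_{0,b}.$$

The generalized feedback of Tx $k$ consists of all $K$ packets and the echo

$$Z_{k,b}=\frac1{\sqrt T}\sum_j (a_{kj}^\top S_b)\,X_{j,b}+N_{k,b}. \tag{1}$$

All noise vectors are independent and standard Gaussian. The vectors $g_j$ and $a_{kj}$ are fixed. Let $G$ have columns $g_j$, and let $A_k$ have rows $a_{kj}^\top$.

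The gains $a_{kj}^\top S_b$ may have any centered jointly Gaussian law, so common targets and reciprocal paths are covered. For $K=2$ this is the model of [4] with vector alphabets, one block being one channel use.

A code over $n$ blocks consists of:

1. independent uniform messages $W_k$ with $\lceil 2^{nTR_k}\rceil$ values;
2. encoders that form the block-$b$ waveform and packet of Tx $k$ from $W_k$ and its feedback in blocks $1,\dots,b-1$, subject to $\sum_b\mathbb E\|X_{k,b}\|^2\le nTP_k$;
3. a decoder that guesses all messages from $Y^n$;
4. estimators that form $\hat S_{k,b}$ from $W_k$ and the feedback of Tx $k$.

For given matrices $B_k$, the distortions are

$$\Delta_k=\frac1n\sum_b\mathbb E\|B_kS_b-\hat S_{k,b}\|^2 .$$

A code is *prompt* if $\hat S_{k,b}$ uses no feedback after block $b+1$. A prompt estimate can thus use the first packets formed after the echo.

**Definition 1.** A tuple $(R_1,\dots,R_K,D_1,\dots,D_K)$ is achievable if some sequence of codes has vanishing error probability and $\limsup_n\Delta_k\le D_k$ for all $k$. The closure of the set of achievable tuples is $\mathcal{CD}_T$. For prompt codes it is $\mathcal{CD}^{\rm pr}_T$.

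We write $\mathcal A_T\to\mathcal A$ if every point of $\mathcal A$ is the limit of a sequence $x_T\in\mathcal A_T$, and every accumulation point of any sequence $x_T\in\mathcal A_T$ lies in $\mathcal A$.

**Definition 2.** A *design of order $m$* consists of a finitely valued random tuple of $m\times m$ matrices $Q_j\succeq0$ and $0\prec L_k\preceq I$, and a deterministic $K\times K$ matrix $\Sigma$. With $\tau(\cdot)=\frac1m\mathbb E\operatorname{tr}(\cdot)$, they must satisfy

$$\Sigma\succeq\operatorname{diag}\big(\tau(Q_1),\dots,\tau(Q_K)\big),\qquad \Sigma_{kk}\le P_k,\qquad r_k:=-\tfrac12\tau(\log L_k)\le C_k. \tag{2}$$

For a design and a set $\mathcal J$ of Txs, put

$$f(\mathcal J)=\frac1{2m}\,\mathbb E\log\det\Big(I+\sum_{j\in\mathcal J}g_jg_j^\top\otimes Q_j\Big).$$

Let $\Lambda_k^{(i)}$ be the diagonal $K\times K$ matrix with entries

$$\big(\Lambda^{(i)}_k\big)_{jj}=\begin{cases}0,& j=k,\\ \tau(Q_jL_k),& j=i\ne k,\\ \tau(Q_j),&\text{otherwise},\end{cases}\tag{3}$$

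and put

$$F_i=\sum_kA_k^\top\big(\Sigma-\Lambda_k^{(i)}\big)A_k,\qquad d_i(F)=\operatorname{tr}\big(B_i(I+F)^{-1}B_i^\top\big).$$

Let $\mathcal R$ be the closure of the set of nonnegative tuples that satisfy, for some design,

$$\sum_{j\in\mathcal J}R_j\le f(\mathcal J)+\sum_{j\in\mathcal J}(C_j-r_j)\quad\text{for all }\mathcal J, \tag{4}$$

$$\sum_jR_j\le\tfrac12\log\det(I+G\Sigma G^\top), \tag{5}$$

$$D_i\ge d_i(F_i)\quad\text{for all }i. \tag{6}$$

Define $\mathcal R_1$ in the same way with designs of order 1.

**Theorem 1.** *Suppose that $C_k>0$ whenever $A_k\ne0$. Then $\mathcal{CD}_T^{\rm pr}\to\mathcal R$ as $T\to\infty$.*

**Remark 1.** The matrix $Q_j$ is the covariance of the part of waveform $j$ that the other Txs do not know. The matrix $L_k$ is the error covariance of the description of echo $k$, which costs rate $r_k$. Entry (3) is the Fisher information that Tx $i$ loses on the path from $j$ to $k$.

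**Corollary 1.** *For $K=2$ we have $\mathcal R=\mathcal R_1$. Thus the region is given by (2) and (4)–(6) for scalar random variables $q_1,q_2\ge0$ and $l_1,l_2\in(0,1]$, with*

$$F_1=A_1^\top\big(\Sigma-\operatorname{diag}(0,\mathbb Eq_2)\big)A_1+A_2^\top\big(\Sigma-\operatorname{diag}(\mathbb E[q_1l_2],0)\big)A_2$$

*and symmetrically for $F_2$. It suffices that $(q_1,q_2,l_1,l_2)$ take ten values.*

The proof is in Appendix B. The next two examples show that echo descriptions of positive rate can be essential or useless. We use the following consequence of the strict concavity of the logarithm. For a sequence of nonnegative random variables $x$,

$$\mathbb Ex\le c\ \text{ and }\ \mathbb E\log(1+x)\to\log(1+c)\quad\Longrightarrow\quad\mathbb E|x-c|\to0. \tag{7}$$

**Example 1.** Let $K=2$, $g_1=1$, $P_1=P$, $P_2=C_1=0$ and $C_2>0$. The state is scalar, both Txs want it, and the only path is $a_{21}=1$. At $R_1=\frac12\log(1+P)$, (4) and (7) force $q_1\to P$. The smallest distortions in $\mathcal R$ are therefore

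$$D_1=\frac1{1+P(1-2^{-2C_2})},\qquad D_2=1.$$

The echo is of no use to the Tx that receives it, but its description is useful to the other Tx.

**Example 2.** Let $K=2$, $g_1=g_2=1$, $P_k=P$ and $C_k=C>0$. The paths $1\to2$ and $2\to1$ have independent unit-variance gains, and there are no other paths. Each Tx wants the gain of the path that it illuminates. For $D_1=D_2=D\in[\frac1{1+P},1]$, the largest sum-rate in $\mathcal R$ is

$$\max_{0\le q\le 1+P-1/D}\ \min\Big\{\tfrac12\log(1+2q)+2C,\ \tfrac12\log(1+4P-2q)\Big\}.$$

It is attained by $q_k=q$, $l_k=1$, $\Sigma_{kk}=P$ and $\Sigma_{12}=P-q$.

Conversely, given a scalar design, put $2q=\mathbb E[q_1l_2+q_2l_1]$. Then (6) gives the range of $q$. The inequality $(1+q_1+q_2)l_1l_2\le1+q_1l_2+q_2l_1$ and Jensen's inequality give the first term. Finally, (2) implies $\Sigma_{12}\le P-q$, which gives the second.

A design whose matrices commute reduces to order 1 by simultaneous diagonalization. Time division, frequency division and scalar superposition all give such designs. They do not suffice in large networks.

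**Theorem 2.** *For every $\epsilon>0$ there are a network satisfying the hypothesis of Theorem 1, a rate tuple, and a set of Txs that each estimate one unit-variance state component, such that:*

1. *$\mathcal R$ contains this rate tuple with all distortions at most $\epsilon$;*
2. *at every point of $\mathcal R_1$ with this rate tuple, the average distortion of these Txs is at least $1-\epsilon$.*

*The numbers of Txs and of receive antennas depend on $\epsilon$.*

The proof is in Appendix C.

We finally drop the deadline. Let $\mathcal R^*$ be defined like $\mathcal R$, but with deterministic scalars $Q_j=q_j$ and $L_k=l_k$, and with entry (3) equal to $q_jl_k$ for every $j\ne k$.

**Theorem 3.** *Suppose that all $C_k>0$.*

1. *Every point of $\mathcal R^*$ is a limit of points of $\mathcal{CD}_T$ as $T\to\infty$.*
2. *Suppose also that $\mathsf{snr}:=\lambda_{\min}(G^\top G)\min_jP_j>0$. If $(R_k,D_k)_k$ is an accumulation point of a sequence $x_T\in\mathcal{CD}_T$, then $\mathcal R^*$ contains the tuple with rates $\big(R_k-\frac K2\log(1+\frac1{\mathsf{snr}})\big)^+$ and distortions $(1+\frac1{\mathsf{snr}})D_k$.*

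The proof is in Appendix D.

## III. Proof of Theorem 1

We use two elementary facts. First, on positive semidefinite matrices, $d_i$ is convex, nonincreasing and Lipschitz, and

$$d_i(F/s)\ge s\,d_i(F),\qquad 0<s\le1. \tag{8}$$

Second, for $0\prec L\preceq I$ and $0<\theta<1$,

$$L\preceq L^\theta\preceq L+(1-\theta)I. \tag{9}$$

Replacing $L_k$ by $L_k^\theta$ therefore multiplies $r_k$ by $\theta$ and changes $\tau(Q_jL_k)$ by at most $(1-\theta)P_j$.

We first describe the scheme, which is analyzed in Appendix A. The converse is in Subsection C.

Fix a design, a tuple satisfying (4)–(6), and $\epsilon>0$. Set $L_k=I$ if $A_k=0$. By (9) and a slight scaling of $\Sigma$ and the $Q_j$, we may assume that $r_k<C_k$ when $C_k>0$ and that $\Sigma_{kk}<P_k$ when $P_k>0$.

Choose $c_k\ge0$ within $\epsilon/2$ of $C_k-r_k$, strictly below it when $C_k>0$ and equal to zero otherwise. Tx $k$ sends at rate $(R_k-\epsilon)^+$. Its message has a private part of rate $(R_k-\epsilon-c_k)^+$ and a common part of rate at most $c_k$.

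Build block-diagonal $T\times T$ matrices $Q_j^{(T)},L_k^{(T)}$ as follows. Each value of the design, of probability $w$, is repeated $\lfloor wT/m\rfloor$ times. The remaining coordinates are filled with $Q=0$ and $L=I$. These matrices have bounded norms, and their normalized traces and log-determinants converge to those of the design.

The random code uses the following law for one block:

- $O$ is a uniformly distributed $T\times T$ orthogonal matrix.
- $U_1,\dots,U_K\in\mathbb R^T$ are the rows of a matrix with i.i.d. $\mathcal N(0,\Sigma_0)$ columns, where $\Sigma_0=\Sigma-\operatorname{diag}(\tau(Q_j))$.
- $\tilde X_j\sim\mathcal N(0,Q^{(T)}_j)$, independently over $j$.

These three items are independent, and

$$X_j=O\,(U_j+\tilde X_j). \tag{10}$$

Group the blocks into frames of $\ell$ blocks. For each frame and each tuple of common parts, draw $\ell$ i.i.d. copies of $U=(O,U_1,\dots,U_K)$. For each such tuple and each private part of Tx $j$, draw $\ell$ i.i.d. copies of $\tilde X_j$.

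The common messages thus select the orientation of the private signals. This is why (5) depends only on $\Sigma$, however uneven the $Q_j$ are.

### A. Operations at the Txs

During each frame, the packets carry the common parts of the next frame. No waveform is sent in the first frame. In all later blocks every Tx knows $U$ and sends (10).

We describe the sensing operations after multiplying all waveforms and echoes by $O^\top$, and we drop the superscript $(T)$. Each Tx $k$ with $A_k\neq0$ puts two items into its next packet.

The first item consists of the $K$ numbers

$$t_{kk}=\langle X_k,Z_k\rangle/\sqrt T,\qquad t_{kj}=\langle U_j,Z_k\rangle/\sqrt T\quad(j\ne k).$$

They are clipped to $[-T,T]$ and rounded with step $1/T$, which takes $O(\log T)$ bits.

The second item is a description that simulates the test channel

$$V_k=(I-L_k)Z_k+\big(L_k(I-L_k)\big)^{1/2}N_k', \tag{11}$$

where $N_k'$ is an independent standard Gaussian vector. We use rejection sampling, as in [18]. Fix a small $\gamma>0$, and draw for each block a public list of $\lceil2^{T(r_k+2\gamma)}\rceil$ independent $\mathcal N(0,I-L_k)$ vectors. Let $\rho(v|Z_k)$ be the density of (11) with respect to this law. Tx $k$ accepts an entry $v$ with probability $\min\{1,2^{-T(r_k+\gamma)}\rho(v|Z_k)\}$. It sends the index of the first accepted entry, or index 1 if there is none.

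Since $c_k+r_k<C_k$, both items and the common data fit into the packet for small $\gamma$ and large $T$.

After these packets arrive, Tx $i$ forms $t_k^{(i)}\in\mathbb R^K$ from $(t_{kj})_j$ by adding $\langle\tilde X_i,V_k\rangle/\sqrt T$ to entry $i$ when $k\ne i$. Its estimate is

$$\hat S_i=B_i(I+F_i)^{-1}\sum_kA_k^\top t_k^{(i)}, \tag{12}$$

projected onto a large fixed ball. In the first frame and in the last block it outputs zero.

### B. Decoding at the Rx

The Rx decodes each frame separately, using the standard joint decoder for a MAC with a common message [19]. Unlike in [4], it does not decode the echo descriptions.

### C. Converse

Fix $T>K^2$ and a code with finite distortions. Steps 1–4 treat prompt and unrestricted codes together.

**Step 1: Decoupling the Txs.** Put $\eta=T^{-1/2}$ and realize the echo noises as

$$N_{k,b}=\sqrt\eta\sum_jN_{kj,b}+\sqrt{1-K\eta}\;\bar N_{k,b},$$

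with independent standard Gaussian vectors on the right. Then

$$Z_{k,b}=\sum_j\Gamma_{kj,b}+\sqrt{1-K\eta}\;\bar N_{k,b},\qquad \Gamma_{kj,b}:=\frac{a_{kj}^\top S_b}{\sqrt T}X_{j,b}+\sqrt\eta\,N_{kj,b}.$$

Let $\Pi_{j,b}$ consist of the block-$b$ packet of Tx $j$ and $\Gamma_{1j,b},\dots,\Gamma_{Kj,b}$. Let $\Pi_{j,n+1}$ be constant. Define

$$\mathcal F_b=\big(S^n,\ (\Pi_{j,b'})_{j,\ b'\le b}\big),\qquad\Omega_j=(W_j,\bar N_j^n).$$

The feedback of Tx $j$ up to block $b$ is a function of $(\Omega_j,\mathcal F_b)$. Hence $\Pi_{j,b+1}$ is generated from $(\Omega_j,\mathcal F_b)$ and fresh noise that is independent over $j$. By induction on $b$,

$$\text{the pairs }(\Omega_j,\Pi_{j,b+1}),\ j=1,\dots,K,\text{ are independent given }\mathcal F_b. \tag{13}$$

Also, $\bar N_{k,b}$ is independent of $\mathcal F_b$ and the block-$b$ waveforms taken together.

By (13), the chain rule and the Gaussian maximum-entropy bound,

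$$I(\Omega_j;\mathcal F_n)=\sum_bI(\Omega_j;\Pi_{j,b}|\mathcal F_{b-1})\le nTC_j+\sum_{b,k}\frac T2\,\mathbb E\log\Big(1+\frac{(a_{kj}^\top S_b)^2\,\mathbb E[\|X_{j,b}\|^2|\mathcal F_{b-1}]}{\eta T^2}\Big).$$

Now use $\frac12\log(1+x^2)\le|x|$, the Cauchy–Schwarz inequality and the power constraint. This gives

$$I(\Omega_j;\mathcal F_n)\le nT(C_j+\delta),\qquad\delta:=\max_j\sum_k\|a_{kj}\|\sqrt{\frac{P_j}{\eta T}}=O(T^{-1/4}). \tag{14}$$

**Step 2: Identifying the matrices.** Let $\mathcal G_b=\mathcal F_b$ for a prompt code and $\mathcal G_b=\mathcal F_n$ for an unrestricted code. In both cases the pairs $\Theta_j=(\Omega_j,\Pi_{j,b+1})$ are independent given $\mathcal G_b$. Define

$$\check X_{j,b}=X_{j,b}-\mathbb E[X_{j,b}\mid\mathcal G_b,\Pi_{j,b+1},\bar N_j^n],\qquad Q_{j,b}=\mathbb E[\check X_{j,b}\check X_{j,b}^\top\mid\mathcal G_b],$$

$$\check N_{k,b}=\bar N_{k,b}-\mathbb E[\bar N_{k,b}\mid\mathcal G_b,\Pi_{k,b+1}],\qquad L_{k,b}=\mathbb E[\check N_{k,b}\check N_{k,b}^\top\mid\mathcal G_b].$$

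Let $(\Sigma_b)_{jj'}=\mathbb E\langle X_{j,b},X_{j',b}\rangle/T$, and let $\Sigma$ be the average of the $\Sigma_b$. Choosing $b$ uniformly gives random matrices $Q_j,L_k$ of order $T$, for which we define $\tau$, $r_k$ and $f$ as before.

Clearly $\Sigma_{kk}\le P_k$. By conditional independence, $\Sigma-\operatorname{diag}(\tau(Q_j))$ is the normalized expected Gram matrix of the vectors $X_j-\check X_j$, so it is positive semidefinite. We always have $\tau(L_k)\le1$. For a prompt code we have $L_{k,b}\preceq I$, because $\bar N_{k,b}$ is independent of $\mathcal F_b$.

The vectors $\bar N_{k,b}$ are independent over $b$, so the maximum-entropy bound gives

$$I(\bar N_k^n;\mathcal F_n)\ge\sum_bI(\bar N_{k,b};\mathcal G_b,\Pi_{k,b+1})\ge-\frac12\sum_b\mathbb E\log\det L_{k,b}=nTr_k. \tag{15}$$

By (14), $r_k\le C_k+\delta$. In particular $L_k\succ0$ almost surely and $\log\det L_k$ is integrable.

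**Step 3: Rates.** Fix $\mathcal J$, and let $\mathcal H$ consist of all $\bar N_k^n$ and the messages outside $\mathcal J$. Fano's inequality gives

$$nT\sum_{j\in\mathcal J}R_j\le I(W_{\mathcal J};\mathcal F_n|\mathcal H)+I(W_{\mathcal J};Y^n|\mathcal F_n,\mathcal H)+o(n).$$

The $\Omega_j$ are independent both unconditionally and given $\mathcal F_n$. The first term therefore equals $\sum_{j\in\mathcal J}I(W_j;\mathcal F_n|\bar N_j^n)$. By (14) and (15), this is at most $nT\sum_{j\in\mathcal J}(C_j+\delta-r_j)$.

The pair $(\mathcal F_n,\mathcal H)$ determines $X_{j,b}$ for $j\notin\mathcal J$, and $X_{j,b}-\check X_{j,b}$ for all $j$. The second term is therefore at most

$$\sum_b\Big[h\Big(\sum_{j\in\mathcal J}g_j\otimes\check X_{j,b}+N_{0,b}\,\Big|\,\mathcal G_b\Big)-h(N_{0,b})\Big]\le nTf(\mathcal J),$$

because the $\check X_{j,b}$ are centered and independent given $\mathcal G_b$. Thus

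$$\sum_{j\in\mathcal J}R_j\le f(\mathcal J)+\sum_{j\in\mathcal J}(C_j+\delta-r_j)+o(1). \tag{16}$$

Bound (5), up to $o(1)$, follows from $I(W_1,\dots,W_K;Y^n)\le h(Y^n)-h(N_0^n)$ and the concavity of $\log\det$.

**Step 4: Distortions.** Fix Tx $i$ and a block $b$, and suppress $b$. Put

$$\sigma_{kj}=\langle X_j,N_k\rangle/\sqrt T,\qquad\bar\sigma_{kj}=\langle X_j,\bar N_k\rangle/\sqrt T,$$

and write $\sigma_k=(\sigma_{kj})_j$, and similarly for other arrays.

Given all messages and all feedback signals, $S$ has the Gaussian density proportional to

$$\exp\Big(-\tfrac12\|s\|^2-\tfrac12\sum_k\Big\|Z_k-T^{-1/2}\sum_j(a_{kj}^\top s)X_j\Big\|^2\Big).$$

Its logarithmic gradient at $S$ is $-S+\sum_kA_k^\top\sigma_k$, and this has conditional mean zero. Moreover, given the messages, the states and the noises $N_1^n,\dots,N_K^n$, the mean of $\bar N_k$ is $\sqrt{1-K\eta}\,N_k$. Hence

$$\mathbb E[\hat S_iS^\top]=\sum_k\mathbb E[\hat S_i\sigma_k^\top]A_k=\frac1{\sqrt{1-K\eta}}\sum_k\mathbb E[\hat S_i\bar\sigma_k^\top]A_k. \tag{17}$$

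We next isolate a part of $\bar\sigma$ that Tx $i$ cannot see. Put $\xi_{kk}=0$, and for $j\ne k$,

$$\xi_{kj}=\frac1{\sqrt T}\begin{cases}\langle\check X_j,\bar N_k\rangle&\text{if the code is prompt and }j\ne i,\\ \langle\check X_j,\check N_k\rangle&\text{otherwise.}\end{cases}$$

Conditional independence gives two properties.

- **(a)** $\xi_{kj}$ has mean zero given $\mathcal G_b$, $\Pi_{j,b+1}$, $\bar N_j^n$ and all $\Theta_{j'}$ with $j'\ne j$.
- **(b)** $\xi_{kj}$ has mean zero given $\mathcal G_b$ and all $\Theta_{k'}$ with $k'\ne k$. When $\xi_{kj}$ is defined with $\check N_k$, one may also condition on $\Pi_{k,b+1}$.

Both $S$ and $\hat S_i$ are functions of $\mathcal G_b$, $\Theta_i$ and $(\Pi_{j,b+1})_j$. They are therefore orthogonal to every $\xi_{kj}$, by (a) if $j\ne i$ and by (b) if $j=i$.

If $j'\ne j$, then $\bar\sigma_{k'j'}$ and $\xi_{k'j'}$ are orthogonal to $\xi_{kj}$ by (a). If $j'=j$ and $k'\ne k$, they are orthogonal to it by (b). For equal index pairs with $j\ne k$, conditional independence gives

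$$\mathbb E[\bar\sigma_{kj}\xi_{kj}]=\mathbb E[\xi_{kj}^2]=\tfrac1T\mathbb E\operatorname{tr}Q_{j,b}\quad\text{or}\quad\tfrac1T\mathbb E\operatorname{tr}(Q_{j,b}L_{k,b}),$$

according to the two cases in the definition. These moments are finite, since they are at most $\mathbb E[\bar\sigma_{kj}^2]$.

Let $\Lambda_{k,b}$ be the diagonal matrix of the numbers $\mathbb E[\xi_{kj}^2]$. Since $\mathbb E[\bar\sigma_k\bar\sigma_{k'}^\top]=\mathbb 1\{k=k'\}\Sigma_b$, the vector

$$\zeta=(1-K\eta)^{-1/2}\sum_kA_k^\top(\bar\sigma_k-\xi_k)$$

satisfies

$$\mathbb E[\zeta\zeta^\top]=\frac1{1-K\eta}\sum_kA_k^\top(\Sigma_b-\Lambda_{k,b})A_k,\qquad\mathbb E[S\zeta^\top]=0.$$

By (17), $\mathbb E[(B_iS-\hat S_i)(S-\zeta)^\top]=B_i$. The matrix Cauchy–Schwarz inequality, used as in the van Trees bound [20], gives

$$\mathbb E\|B_iS-\hat S_i\|^2\ge d_i\big(\mathbb E[\zeta\zeta^\top]\big).$$

Averaging over $b$, and using convexity and (8), we obtain

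$$\Delta_i\ge(1-K\eta)\,d_i(F_i). \tag{18}$$

For a prompt code, $F_i$ is built from (3). For an unrestricted code, entry (3) is replaced by $\tau(Q_jL_k)$ for every $j\ne k$.

**Step 5: Conclusion for prompt codes.** If $A_k=0$, replace $L_k$ by $I$. If $A_k\neq0$ and $r_k>C_k$, replace $L_k$ by $L_k^\theta$ with $\theta=C_k/r_k$, so that $1-\theta\le\delta/C_k$. Now (2) holds and (16) still holds. By (9), each $d_i(F_i)$ has changed by $O(\delta)$.

Only finitely many expectations of the matrices enter the bounds. By Carathéodory's theorem, a finitely valued design has the same expectations.

The right side of (4) is nondecreasing in $\mathcal J$, so the rates $(R_j-\delta-o(1))^+$ satisfy (4) and (5). Letting $n\to\infty$ in (16) and (18) shows that every point of $\mathcal{CD}_T^{\rm pr}$ is within $O(T^{-1/4})$ of $\mathcal R$. The constant depends only on the network. ∎

## IV. Summary

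For Gaussian MACs with weak block-constant echoes and noiseless broadcast links, we determined the limiting capacity-distortion region under a one-block deadline. Sharing data and describing echoes is optimal there. Scalar allocations suffice for two transmitters, while large networks can require noncommuting covariance matrices. Without a deadline we obtained only the approximation in Theorem 3. The bound $L_k\preceq I$ of Step 2 is then unavailable, and the exact region at finite signal-to-noise ratio remains open.

## Appendix A: Analysis of Error Probability and State Estimation

*1) Error probability.* By [19], the error probability averaged over the codebooks vanishes as $\ell\to\infty$ under two conditions:

- for every nonempty set $\mathcal J$ of Txs with positive private rates, these rates sum to less than $\frac1TI(X_{\mathcal J};Y|U,X_{\mathcal J^c})$;
- the total rate, if positive, is less than $\frac1TI(X_1,\dots,X_K;Y)$.

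The first mutual information converges to $f(\mathcal J)$ by (10). It remains to show that the second converges to the right side of (5).

Let $\mathbf X$ be the $K\times T$ matrix with rows $X_j$. Let $\mathbf X^*$ have i.i.d. Gaussian columns of covariance $\mathbb E[\mathbf X\mathbf X^\top]/T$. Both laws are invariant under right multiplication by orthogonal matrices. They are therefore centered and have the same covariance.

The orthogonal group acts transitively on the matrices with a given Gram matrix. We can thus couple the two as

$$\mathbf X=(\mathbf X\mathbf X^\top)^{1/2}\Phi,\qquad\mathbf X^*=(\mathbf X^*\mathbf X^{*\top})^{1/2}\Phi,$$

where $\Phi$ is uniform among the $K\times T$ matrices with orthonormal rows and is independent of the Gram matrices.

Both Gram matrices, divided by $T$, converge to $\Sigma$ in $L^1$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_{\rm F}^2\le\operatorname{tr}|A-B|$ for $A,B\succeq0$ [21] gives $\mathbb E\|\mathbf X-\mathbf X^*\|_{\rm F}^2=o(T)$.

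Let $Y^*$ be the output for input $\mathbf X^*$. It is Gaussian with the same covariance as $Y$. Convexity of relative entropy gives (compare [22])

$$0\le h(Y^*)-h(Y)=D(P_Y\|P_{Y^*})\le\tfrac{\log e}2\,\mathbb E\|G(\mathbf X-\mathbf X^*)\|_{\rm F}^2=o(T).$$

This proves the claim.

*2) The descriptions.* Work in an eigenbasis of $L_k^{(T)}$ and sum over the eigenvalues $l_a<1$. Under (11),

$$\log\rho(V_k|Z_k)=\sum_a\Big[\tfrac12\log\tfrac1{l_a}+\tfrac{\log e}2\Big(\big(\sqrt{1-l_a}\,Z_{k,a}+\sqrt{l_a}\,N'_{k,a}\big)^2-N_{k,a}'^{\,2}\Big)\Big].$$

Since $\mathbb E\|Z_k-N_k\|^2=O(1)$, this equals $Tr_k+o(T)$ in probability.

Given $Z_k$, let $\beta$ be the integral of $\min\{\rho(\cdot|Z_k),2^{T(r_k+\gamma)}\}$ under $\mathcal N(0,I-L_k)$. Then $\mathbb E\beta\to1$. No entry is accepted with probability at most $\exp(-\beta2^{T\gamma})$, and the law of an accepted entry is within $1-\beta$ of (11) in total variation. We can therefore couple the actual descriptions with (11) so that they all agree with probability $1-o(1)$.

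*3) The distortion.* First assume (11) and ignore clipping, rounding and projection. Put $H_{kj}=I$ for $j=k$, $H_{kj}=I-L_k$ for $j=i\ne k$, and $H_{kj}=0$ otherwise. Then

$$\sqrt T\,t^{(i)}_{kj}=\langle U_j+H_{kj}\tilde X_j,\ Z_k\rangle+\mathbb 1\{j=i\ne k\}\big\langle\tilde X_i,\ (L_k(I-L_k))^{1/2}N_k'\big\rangle.$$

The quadratic forms $\langle U_j+H_{kj}\tilde X_j,X_{j'}\rangle/T$ have variance $O(1/T)$. Their means converge to

$$(\Sigma_0)_{jj'}+\mathbb 1\{j=j'\}\,\tau(H_{kj}Q_j)=\big(\Sigma-\Lambda_k^{(i)}\big)_{jj'}.$$

The terms containing $N_k$ and $N_k'$ are uncorrelated with $S$ and uncorrelated over $k$. Their covariance also converges to $\Sigma-\Lambda_k^{(i)}$, because $(I-L_k)^2+L_k(I-L_k)=I-L_k$.

Hence $\sum_kA_k^\top t_k^{(i)}=F_iS+\nu+o(1)$ in $L^2$, where $\nu$ is uncorrelated with $S$ and $\operatorname{Cov}\nu\to F_i$. The error of (12) is $B_i(I+F_i)^{-1}(S-\nu)+o(1)$. Its mean square converges to $d_i(F_i)$.

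Projection onto a ball increases the root-mean-square error by at most the $L^2$ distance from $B_iS$ to its own projection. This is arbitrarily small for a large ball. Once the estimate is bounded, rounding and events of probability $o(1)$ change the distortion by $o(1)$. This accounts for the clipping and for part 2.

*4) Removing the randomness.* Fix a large $T$ and a large number of frames. Under the random ensemble, the block energies and squared errors are i.i.d., apart from the first frame and the last block. Their averages converge in $L^1$ as $\ell\to\infty$. So do the conditional means of these averages, given the codebooks and the random variables used for sampling.

Some realization therefore meets the power constraints, has small error probability, and has distortions arbitrarily close to $d_i(F_i)$. The loss from the first frame vanishes as the number of frames grows. Letting $\epsilon\to0$ completes the proof of achievability. ∎

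## Appendix B: Proof of Corollary 1

We use two standard inequalities [23, Ch. 9]. For $A,B\succeq0$, with eigenvalues ordered as the arrows indicate,

$$\operatorname{tr}(AB)\ge\sum_a\lambda_a^\downarrow(A)\lambda_a^\uparrow(B),\qquad\det(I+AB)\le\prod_a\big(1+\lambda_a^\uparrow(A)\lambda_a^\uparrow(B)\big). \tag{19}$$

A similar rearrangement is used for interference channels in [24].

For each value of the design, replace the four matrices by diagonal matrices with the same eigenvalues. Order those of $Q_1$ and $L_1$ decreasingly, and those of $Q_2$ and $L_2$ increasingly. This preserves (2) and the single-user terms $f(\{j\})$. By (19), it does not increase $\tau(Q_1L_2)$ or $\tau(Q_2L_1)$.

For the remaining term, Sylvester's identity and a Schur complement give

$$\det\Big(I+\sum_{j=1}^2g_jg_j^\top\otimes Q_j\Big)=\det(I+\|g_1\|^2Q_1)\,\det\big(I+\psi(Q_1)Q_2\big),$$

where

$$\psi(x)=\|g_2\|^2-\frac{\langle g_1,g_2\rangle^2x}{1+\|g_1\|^2x}.$$

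The function $\psi$ is nonnegative and nonincreasing. After the replacement, $\psi(Q_1)$ and $Q_2$ are both diagonal with increasing entries. By (19), $f(\{1,2\})$ has not decreased.

Choosing a diagonal position uniformly now gives a design of order 1. Nine expectations enter the bounds, so ten values suffice by Carathéodory's theorem. ∎

## Appendix C: Proof of Theorem 2

*1) The network.* Let $m$ be a power of two. The rows of the Sylvester–Hadamard matrix form a subgroup of $\{\pm1\}^m$ under entrywise multiplication. Each coset consists of $m$ orthogonal vectors. Let $\pi(w|u)$ be the probability of obtaining $w$ from $u$ by flipping each sign independently with probability $1/3$.

The Rx has one antenna for each coset, and the state has one component $S_u$ for each $u\in\{\pm1\}^m$. There are two kinds of Txs.

- A *sender* $u\in\{\pm1\}^m$ has $P_u=1$, $C_u=0$ and $A_u=0$. Its vector $g_u$ is the unit vector of its coset. It has rate $R_u=\frac1{2m}\log(1+m)$ and estimates $S_u$.
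- A *listener* $w\in\{\pm1\}^m$ has $P_w=R_w=0$, $g_w=0$, $B_w=0$ and $C_w=\frac1{2m}$.

The path from sender $u$ to listener $w$ has gain $\big(m^{1/4}\pi(w|u)\big)^{1/2}S_u$. There are no other paths.

*2) A design of order $m$.* Take

$$Q_u=uu^\top,\qquad L_w=I-\frac{ww^\top}{2m},\qquad Q_w=0,\qquad L_u=I,\qquad\Sigma=\operatorname{diag}(P_j).$$

Then $\tau(Q_u)=1$ and $r_w=C_w$. Orthogonality within the cosets gives (4) and (5) with equality.

The only nonzero entry of $F_u$ is the diagonal entry for $S_u$. By Jensen's inequality, it is

$$m^{1/4}\sum_w\pi(w|u)\frac{\langle u,w\rangle^2}{2m^2}\ge\frac{m^{1/4}}{18}.$$

Thus every sender attains $D_u\le18\,m^{-1/4}$.

*3) Designs of order 1.* Consider a sequence of scalar designs whose rates approach the given ones. For each coset put $x=\sum q_u$, summed over that coset. Then $\mathbb Ex\le m$, so (4) and (7) give $\mathbb E|x-m|\to0$. Hence $\mathbb Eq_u\to1$ for every sender, and $\Sigma-\operatorname{diag}(\mathbb Eq_j)\to0$. It follows that

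$$d_u(F_u)=\frac1{1+J_u}+o(1),\qquad J_u=m^{1/4}\sum_w\pi(w|u)\,\mathbb E[q_u(1-l_w)].$$

Put $\alpha(u)=q_u/\max\{m,x\}$, with $x$ taken for the coset of $u$, and put $\beta(w)=1-l_w$. These random functions take values in $[0,1]$, and $\mathbb E|q_u-m\alpha(u)|\to0$.

Write $\bar\alpha,\bar\beta$ for their averages over $\{\pm1\}^m$. Then $\bar\alpha\le1/m$. Since $1-l\le\ln(1/l)$, the constraints $r_w\le C_w$ give $\mathbb E\bar\beta\le1/m$.

The two-function hypercontractive inequality [25] states, for norms under the uniform measure, that

$$2^{-m}\sum_{u,w}\pi(w|u)\alpha(u)\beta(w)\le\|\alpha\|_{4/3}\|\beta\|_{4/3}.$$

The right side is at most $(\bar\alpha\bar\beta)^{3/4}$. By Jensen's inequality, the average of the $J_u$ is at most

$$m^{1/4}\cdot m\cdot m^{-3/2}+o(1)=m^{-1/4}+o(1).$$

The average distortion of the senders is therefore at least $1-m^{-1/4}$ in the limit. Taking $m\ge(18/\epsilon)^4$ proves the theorem. ∎

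## Appendix D: Proof of Theorem 3

*1) Achievability.* Add one step to the scheme of Section III. In block $b+2$, each Tx $j$ broadcasts the block-$b$ numbers $\langle\tilde X_j,V_k\rangle/\sqrt T$, using $O(\log T)$ bits. Every Tx adds them to the corresponding entries $t_{kj}$, $j\neq k$, and outputs zero in the last two blocks. Appendix A then applies with $H_{kj}=I-L_k$ for all $j\ne k$.

*2) Converse.* Take the matrices $Q_j,L_k,\Sigma$ of Section III-C for an unrestricted code. They satisfy (5) up to $o(1)$, (16) and (18), and $\tau(L_k)\le1$.

Put $\kappa=1/\lambda_{\min}(G^\top G)$ and $s=(1+1/\mathsf{snr})^{-1}$, so that $s(P_j+\kappa)\le P_j$. Define

$$q_j=s\,2^{\tau(\log(Q_j+\kappa I))},\qquad l_k=2^{-2r_k},\qquad\Sigma'=s(\Sigma+\kappa I).$$

Jensen's inequality gives $l_k\le1$ and $q_j\le s(\tau(Q_j)+\kappa)$. Hence $\Sigma'\succeq\operatorname{diag}(q_j)$ and $\Sigma'_{jj}\le P_j$.

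Apply the arithmetic–geometric mean inequality to the eigenvalues of $(Q_j+\kappa I)L_k$. Together with Jensen's inequality, it gives

$$q_jl_k\le s\,\tau\big((Q_j+\kappa I)L_k\big)\le s\big(\tau(Q_jL_k)+\kappa\big).$$

The matrix $F_i'$ built from $(q_j,l_k,\Sigma')$ therefore satisfies $F_i'\succeq sF_i$. By (8), $d_i(F_i')\le d_i(F_i)/s$.

Let $H_{\mathcal J}$ be the principal submatrix of $G^\top G$ indexed by $\mathcal J$. Then $H_{\mathcal J}^{-1}\preceq\kappa I$, so

$$\det\Big(I+\sum_{j\in\mathcal J}g_jg_j^\top\otimes Q_j\Big)=(\det H_{\mathcal J})^T\det\Big(H_{\mathcal J}^{-1}\otimes I+\bigoplus_{j\in\mathcal J}Q_j\Big)\le(\det H_{\mathcal J})^T\prod_{j\in\mathcal J}\det(Q_j+\kappa I).$$

Since $\det\big(I+\sum_{j\in\mathcal J}q_jg_jg_j^\top\big)\ge\det H_{\mathcal J}\prod_{j\in\mathcal J}q_j$, passing to the scalars lowers $f(\mathcal J)$ by at most $\frac{|\mathcal J|}2\log\frac1s$. Since $\Sigma'\succeq s\Sigma$, it lowers the right side of (5) by at most $\frac K2\log\frac1s$.

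Finally, replace $r_k$ by $\min\{r_k,C_k\}$. This preserves the rate bounds and changes each distortion by $O(\delta)$. Letting $n\to\infty$ and then $T\to\infty$ proves the claim. ∎
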